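# Learning Logic Programs over Unary Partial Function Graphs by Variable Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Sloan, and Turán showed that a single nonrecursive Horn clause is polynomially PAC-learnable when the background knowledge is the graph of a unary partial function. Their argument analyses homomorphisms from products of such graphs. We give a short, self-contained proof that uses neither products nor homomorphisms. As in Gaussian elimination, we order the variables and keep one equation for each of them. The resulting triangular system serves as the hypothesis, and it also eliminates the existential variables of the target clause. For a target predicate of arity $m$ and a graph on $n$ vertices, the hypothesis has $O(mn)$ literals, where the earlier bound was $O(m^2+mn)$.

## 1 Introduction

In inductive logic programming, a learner looks for a clause that explains its examples in terms of given background facts. The task is intractable in general, but it can become tractable when those facts have a special structure. Horváth and Turán [6] established this for forests, and Horváth, Sloan, and Turán for graphs of unary functions [4]. The main theorem of [5] covers both cases. It states that a single clause is efficiently PAC-learnable over any digraph of outdegree at most 1, with no bound on the size of the target clause, provided that the hypothesis may write path lengths in binary.

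The only earlier proof of this theorem known to us is the one outlined in [5]. It starts from the product homomorphism theorem of [6]. It then needs two characterizations of rooted homomorphisms, followed by formulas for cycle lengths, heights, roots, components, and distances in an exponentially large product graph. Cyclic and acyclic components have to be distinguished along the way.

We replace this analysis by two short lemmas. The first shows that, apart from conditions of the form "$f^p(x)$ lies in the range of $f^q$", one equation per variable implies all equations satisfied by the examples. The second uses that single equation to eliminate a variable. A third lemma computes the equations. The learning model and the hypothesis language are those of [5].

Several ingredients come from earlier work. From [5] we keep the path predicates, the plan of computing the smallest concept containing the positive examples, the use of congruences to find long paths, and the final counting argument. Our range conditions correspond to the height conditions there. Lemma 1 uses the reduction of leading terms familiar from linear algebra and term rewriting [1]. The closest relative of Lemma 2 is due to Tóth and Waldhauser [7, Lemma 4.8]. For a total function on a finite set, they reduce quantifier elimination in primitive positive formulas to the formulas $\exists y\,(x=f^k(y))$. Algebraic learnability results such as those of Dalmau and Jeavons [3] concern a fixed background structure, whereas here the graph is part of the input. Our proof assumes none of these results.

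Sections 2 and 3 fix the notation and the learning problem. Section 4 proves the two elimination lemmas, and Section 5 derives the learning algorithm. Section 6 contains closing remarks.

## 2 Unary partial function graphs

Let $V=\{a_1,\dots,a_n\}$. A digraph on $V$ with all outdegrees at most 1 is the graph of a partial function $f$ from $V$ to $V$. We write $f^q$ for the $q$-th iterate of $f$, with $f^0$ the identity, and $V_q$ for the range of $f^q$.

**Proposition 1.**

(i) *$V=V_0\supseteq V_1\supseteq\cdots$, and $f^p(V_q)=V_{p+q}$ for all $p,q\ge 0$.*

(ii) *$V_q=V_n$ for all $q\ge n$. Moreover, $f$ is defined on all of $V_n$ and permutes it.*

*Proof.* Part (i) follows from $f^{p+q}=f^p\circ f^q$. The chain can shrink at most $n$ times, and by (i) it is constant as soon as two consecutive members agree. Hence it is constant from $V_n$ on, and $f(V_n)=V_n$. A partial map of a finite set onto itself is a permutation. □

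## 3 Learning simple logic programs

### 3.1 Simple logic programs

The *background knowledge* is $\mathcal B=\{R(u,v):f(u)=v\}$. A *term* is a variable or a constant from $V$. A *basic clause* has the form
$$C:\quad P(t_1,\dots,t_m)\leftarrow R(u_1,v_1),\dots,R(u_l,v_l),$$
where all arguments are terms. Together, $C$ and $\mathcal B$ form a *simple logic program*.

We identify ground $P$-atoms with tuples in $V^m$. The *concept* $C_{\mathcal B}$ consists of the tuples $\mathbf b$ for which some substitution turns the head into $P(\mathbf b)$ and every body atom into a member of $\mathcal B$. The class of all these concepts is $\mathcal C_{\mathcal B,m}$.

An *extended clause* may also have body atoms $\mathrm{PATH}_d(u,v)$, meaning $f^d(u)=v$, with $d\ge0$ written in binary. If an extended clause covers at least one tuple, it defines a member of $\mathcal C_{\mathcal B,m}$. Indeed, an atom with $d>0$ unfolds into a chain of $R$-atoms. An atom with $d=0$ is removed by identifying its arguments, which cannot be distinct constants.

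### 3.2 The learning problem

We work in the PAC model [8]. The learner receives $\mathcal B$, $m$, and $\varepsilon,\delta\in(0,1)$. It draws independent examples from an unknown distribution on $V^m$, labelled by an unknown concept in $\mathcal C_{\mathcal B,m}$. It must output a single extended clause whose error is at most $\varepsilon$ with probability at least $1-\delta$.

The learner is *efficient* if it runs in time polynomial in $m,n,1/\varepsilon,1/\delta$ and its output can be evaluated in time polynomial in $m$ and $n$. The size of the target clause is not a parameter.

We use the standard sample bound for finite classes.

**Theorem 1** ([2]). *Suppose that the target belongs to a finite class $\mathcal C$ and that $N\ge(\ln|\mathcal C|+\ln(1/\delta))/\varepsilon$ examples are drawn. With probability at least $1-\delta$, every member of $\mathcal C$ consistent with them has error at most $\varepsilon$.*

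*Proof.* The probability that some member with larger error is consistent is at most $|\mathcal C|(1-\varepsilon)^N\le\delta$. □

## 4 The elimination method

### 4.1 Tests and bases

Fix variables $x_1,\dots,x_k$. An *expression* is a formal iterate $f^p(s)$, where $p\ge0$ and $s$ is a term. We write $s$ for $f^0(s)$, and $f^r(\sigma)$ for $f^{r+p}(s)$ when $\sigma$ is $f^p(s)$. At a tuple $\mathbf b\in V^k$, an expression $\sigma$ has a value $\sigma(\mathbf b)\in V$ or is undefined.

Order the terms by $a_1<\dots<a_n<x_1<\dots<x_k$. Compare expressions first by their terms and then by their exponents. This is a well-ordering, and $\rho<\sigma$ holds iff $f(\rho)<f(\sigma)$.

A *test* is an *equation* $\sigma=\tau$ or a *range test* $\sigma\in V_q$. A tuple *passes* a test if the expressions in it are defined and their values satisfy it. Let $S\subseteq V^k$ be nonempty. A test is *valid* on $S$ if every member of $S$ passes it. Put
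$$\operatorname{cl}(S)=\{\mathbf b\in V^k:\mathbf b\text{ passes every test valid on }S\}.$$
Clearly $S\subseteq\operatorname{cl}(S)$, and $\operatorname{cl}$ is monotone.

A *basis* of $S$ consists of the following valid tests for each variable $x_i$.

(a) For each $p\le n$ such that $f^p(x_i)$ is defined throughout $S$, the valid test $f^p(x_i)\in V_q$ with the largest $q\le n$.

(b) If there are valid equations $f^p(x_i)=\rho$ with $\rho<f^p(x_i)$, one of them with the least $p$. We call it the *pivot* of $x_i$.

The basis is triangular: the tests for $x_i$ mention no later variable.

**Lemma 1.** *A tuple $\mathbf b$ belongs to $\operatorname{cl}(S)$ iff it passes the tests in a basis of $S$.*

*Proof.* Only the "if" direction needs proof. Valid tests without variables hold everywhere, since $S\ne\emptyset$.

By Proposition 1(ii), the meaning of $f^p(x_i)\in V_q$ does not change when $p$ and $q$ are replaced by $\min(p,n)$ and $\min(q,n)$. (For $p\ge n$, the test just says that $f^n(x_i)$ is defined.) As the sets $V_q$ decrease, (a) implies that $\mathbf b$ passes all valid range tests. In particular, every expression defined throughout $S$ is defined at $\mathbf b$.

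For a valid equation $\sigma=\tau$, we use induction on its larger side, say $\sigma$. By the above, we may assume that $\tau<\sigma$ and that $\sigma$ contains a variable $x_i$. Then $x_i$ has a pivot $f^p(x_i)=\rho$, and by the minimality of $p$, the expression $\sigma$ is $f^{p+r}(x_i)$ for some $r\ge0$. On $S\cup\{\mathbf b\}$ the pivot holds and $\sigma$ is defined, so $\sigma=f^r(\rho)$ holds there. Hence $f^r(\rho)=\tau$ is valid on $S$. Both of its sides are smaller than $\sigma$, so $\mathbf b$ passes it by induction. Therefore $\mathbf b$ passes $\sigma=\tau$. □

### 4.2 Eliminating a variable

Let $\pi$ denote deletion of the last coordinate of a tuple.

**Lemma 2.** *If $k\ge2$ and $\emptyset\ne S\subseteq V^k$, then $\operatorname{cl}(\pi S)\subseteq\pi(\operatorname{cl}(S))$.*

*Proof.* Let $\mathbf b\in\operatorname{cl}(\pi S)$. Then $\mathbf b$ passes every test that is valid on $S$ and does not mention $x_k$. This includes the basis tests for $x_1,\dots,x_{k-1}$. By Lemma 1, it suffices to find $c\in V$ such that $(\mathbf b,c)$ passes the basis tests for $x_k$.

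If these tests mention no other variable, let $c$ be the last coordinate of any member of $S$.

Otherwise $x_k$ has a pivot $f^p(x_k)=\rho$ in which $\rho$ does not contain $x_k$. The test $\rho\in V_p$ is valid, so $\rho(\mathbf b)\in V_p$. Take the largest $h\in\{0,\dots,n\}$ with $\rho(\mathbf b)\in V_{p+h}=f^p(V_h)$, and choose
$$c\in V_h\quad\text{with}\quad f^p(c)=\rho(\mathbf b).$$
Then $(\mathbf b,c)$ passes the pivot. Consider a range test $f^r(x_k)\in V_q$ in the basis.

- If $r\ge p$, then $f^{r-p}(\rho)\in V_q$ is valid. Hence $f^r(c)=f^{r-p}(\rho(\mathbf b))\in V_q$.
- If $r<p$, then $\rho\in V_{p+q-r}$ is valid, so $\mathbf b$ passes it. Since $q-r\le n$, this gives $h\ge q-r$. The value $f^r(c)$ is defined because $f^p(c)$ is, and it lies in $V_{h+r}\subseteq V_q$. □

## 5 Application of the elimination method

### 5.1 The concept generated by a set of examples

For nonempty $S\subseteq V^m$, we turn a basis of $S$ into an extended clause $H$ with head $P(x_1,\dots,x_m)$. Each test contributes two body atoms, with new variables $y,z$ for each test:
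$$
\begin{aligned}
f^p(x_i)=f^q(s)&\quad\text{gives}\quad \mathrm{PATH}_p(x_i,z),\ \mathrm{PATH}_q(s,z),\\
f^p(x_i)\in V_q&\quad\text{gives}\quad \mathrm{PATH}_p(x_i,z),\ \mathrm{PATH}_q(y,z).
\end{aligned}\tag{1}
$$
By Lemma 1, $H_{\mathcal B}=\operatorname{cl}(S)$. The next theorem identifies this set with the concept denoted $G_{\mathcal B}(S)$ in [5].

**Theorem 2.** *For nonempty $S\subseteq V^m$, the set $\operatorname{cl}(S)$ is the smallest concept in $\mathcal C_{\mathcal B,m}$ that contains $S$.*

*Proof.* The set $\operatorname{cl}(S)$ contains $S$ and is defined by $H$, so it is a concept.

Let $C$ be any basic clause with $S\subseteq C_{\mathcal B}$. Rename its variables $x_{m+1},\dots,x_k$, and let $P(t_1,\dots,t_m)$ be its head. Let $T\subseteq V^k$ be the solution set of the equations $x_i=t_i$ for $i\le m$ and $f(u)=v$ for the body atoms $R(u,v)$. Then $C_{\mathcal B}=\pi^{k-m}T$, so $T\ne\emptyset$. Also $\operatorname{cl}(T)=T$, because $T$ is defined by tests. Applying Lemma 2 a total of $k-m$ times gives
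$$\operatorname{cl}(S)\subseteq\operatorname{cl}(\pi^{k-m}T)\subseteq\pi^{k-m}\operatorname{cl}(T)=C_{\mathcal B}.\qquad\square$$

### 5.2 Computing a basis

**Lemma 3.** *For nonempty $S\subseteq V^m$, a basis with all exponents at most $n+n!$ can be computed in time polynomial in $m$, $n$, and $|S|$.*

*Proof.* The range tests are found by trying all $p,q\le n$.

For the pivots we need a subroutine. Given pairs of vertices $(u_j,v_j)$, it finds the least $d>n$ with $f^d(u_j)=v_j$ for all $j$, or reports that there is none. By Proposition 1(ii), the sequence $f^{n+1}(u_j),f^{n+2}(u_j),\dots$ is undefined or runs around a cycle of length $\ell_j\le n$. So the $j$-th condition is either unsatisfiable or a congruence for $d$ modulo $\ell_j$, found by following the cycle.

Merge these congruences one at a time. If the earlier ones amount to $d\equiv r\pmod L$, try $r,r+L,\dots,r+(\ell_j-1)L$ in the next one. If all fail, there is no solution. Otherwise the first success determines $d$ modulo $\operatorname{lcm}(L,\ell_j)$. Every modulus divides $n!$, so the subroutine takes polynomial time and its answer is at most $n+n!$.

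Now let $f^p(x_i)=f^q(s)$ be a pivot. Then $\min(p,q)\le n$. Otherwise, on $S$, the values of $f^{p-1}(x_i)$ and $f^{q-1}(s)$ would lie in $V_n$, where $f$ is injective. Cancelling one $f$ would then contradict the minimality of $p$.

Accordingly, for each term $s\le x_i$, list the following valid equations $f^p(x_i)=f^q(s)$, where they exist:

- all those with $p,q\le n$;
- for each $q\le n$, the one with the least $p>n$;
- for each $p\le n$, the one with the least $q>n$.

For the last two kinds, evaluate the fixed side on $S$ and, if it is defined throughout, call the subroutine with one pair for each member of $S$.

If a pivot has an exponent above $n$, lowering that exponent to its least valid value above $n$ keeps the right side smaller and does not increase $p$. So the list contains a pivot whenever one exists. Among the listed equations whose right side is smaller than the left, choose one with the least $p$. □

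### 5.3 Concept representation and polynomial learnability

**Algorithm 1**

*Input:* $\mathcal B$ and a nonempty set $S\subseteq V^m$.

1. Compute a basis of $S$ by Lemma 3.
2. Return the clause $H$ obtained from it by (1).

**Theorem 3.** *In time polynomial in $m$, $n$, and $|S|$, Algorithm 1 returns an extended clause that defines the smallest concept containing $S$. The clause has at most $2m(n+2)$ body atoms and can be evaluated in time polynomial in $m$ and $n$.*

*Proof.* The first claim follows from Theorem 2 and Lemmas 1 and 3. A basis has at most $n+2$ tests per variable, which gives the size bound. To evaluate $H$ on a tuple, check these tests one by one. The table of each required $f^d$ is obtained by repeated squaring, with $O(\log(n+n!))$ compositions. □

In particular, some clause is consistent with positive examples $S$ and negative examples $E^-$ iff $H$ covers no member of $E^-$.

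*Example 1.* Let the graph consist of the cycles $(a_1\,a_2)$ and $(a_3\,a_4\,a_5)$ and the edge from $a_6$ to $a_7$. Let $S=\{(a_1,a_2,a_6),(a_3,a_5,a_1)\}$. As pivots of $x_1$ and $x_2$ we may take $f^6(x_1)=x_1$ and $x_2=f^5(x_1)$. They imply the range tests for these two variables. The variable $x_3$ has no pivot, and its range tests are $x_3\in V_0$ and $f(x_3)\in V_1$. Thus $H$ is equivalent to
$$P(x_1,x_2,x_3)\leftarrow\mathrm{PATH}_6(x_1,x_1),\ \mathrm{PATH}_5(x_1,x_2),\ R(x_3,z).$$

We can now prove the main theorem, which is Theorem 7 of [5].

**Theorem 4.** *Simple logic programs whose background knowledge is a unary partial function graph are efficiently PAC-learnable by single extended clauses. A sample of size*
$$O\!\left(\frac{mn\log(m+n)+\log(1/\delta)}{\varepsilon}\right)$$
*suffices, regardless of the size of the target clause.*

*Proof.* By Theorem 2, every nonempty concept equals its own closure. By Lemmas 1 and 3, it is therefore determined by a basis with exponents at most $n+n!$. For each variable there are at most $(n+2)^{n+1}$ choices for the range tests and at most $1+(m+n)(n+n!+1)^2$ choices for the pivot. Hence
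$$\ln|\mathcal C_{\mathcal B,m}|=O(mn\log(m+n)).$$

Draw the number of examples that this bound and Theorem 1 prescribe, and let $S$ be the set of positive ones. If $S\ne\emptyset$, return the output of Algorithm 1. Its concept contains $S$ and is contained in the target, so it is consistent with the sample.

If $S=\emptyset$, some example is negative. Then some ground atom $R(a,a')$ is missing from $\mathcal B$, since otherwise $n=1$ and every clause covers the only tuple. Return $P(x_1,\dots,x_m)\leftarrow R(a,a')$, which defines the empty concept.

In both cases the hypothesis defines a consistent member of $\mathcal C_{\mathcal B,m}$. Theorem 1 bounds its error, and Theorem 3 gives the time bounds. □

## 6 Remarks and open problems

The elimination argument rests on two linear orders. The expressions built on one variable form a single chain, so one pivot reduces every equation whose larger side contains that variable. The ranges $V_q$ also form a chain, so one preimage, chosen as deep in that chain as possible, passes all range tests at once. Cycle lengths enter only in the subroutine of Lemma 3.

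We have not addressed the questions raised in [5] about hypotheses with several clauses and about colored graphs. With colors, the conditions that a clause can place on the predecessors of a vertex no longer form a chain, and the choice of $c$ in Lemma 2 breaks down. It is natural to ask for which colorings a small triangular basis still exists.
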